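# Beyond quadratic minimization: limits of instance-optimal methods with Polyak step-sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Heavy-ball method with Polyak step-sizes of Goujaud, Taylor and Dieuleveut is instance-optimal on convex quadratics: after $n$ oracle calls, it reaches the point of the $n$-th Krylov subspace closest to the solution. We study how much of this property can be kept by a deterministic first-order method that knows the optimal value and must also handle $L$-smooth $\mu$-strongly convex functions. Optimality is required on all $L$-smooth strongly convex quadratics, however ill-conditioned. Let $\kappa=L/\mu$.

For $n\ge3$, $\kappa>27$ and dimension at least $2n$, every $n$-call method that is instance-optimal up to a finite factor has an infinite worst-case error. With one additional call, exact instance optimality and an accelerated rate can be achieved together. In infinite dimension, we then consider methods whose query points are themselves instance-optimal up to a factor $C$ and a delay of $\tau$ iterations. Each of them diverges geometrically on some function of the class if $\sqrt\kappa\ge168(1+C^2\tau)$, while one of them converges on the whole class if $\sqrt\kappa<4(C^2-1)\tau$.

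## 1 Introduction

Consider the minimization of a function $f$ over a real Hilbert space $\mathcal H$, starting from $x_0=0$. We assume that $f$ belongs to the class $\mathcal F_{\mu,L}$ of $L$-smooth $\mu$-strongly convex functions, and that its minimum value $f_\star=f(x_\star)$ is known. We write $\Delta=f-f_\star$. Goujaud, Taylor and Dieuleveut [6] introduced the iteration

$$x_{t+1}=x_t-(1+m_t)h_t\nabla f(x_t)+m_t(x_t-x_{t-1}),\tag{1}$$

with $m_0=0$ and

$$h_t=\frac{2\Delta(x_t)}{\|\nabla f(x_t)\|^2},\qquad m_t=\frac{-b_th_t}{1+b_th_t},\qquad b_t=\frac{\langle\nabla f(x_t),\nabla f(x_{t-1})\rangle}{2\Delta(x_{t-1})}.$$

For a quadratic with Hessian $H$, they proved that $x_n$ is the projection of $x_\star$ onto the Krylov subspace $\mathcal K_n=\operatorname{span}\{H^j\nabla f(0):0\le j<n\}$. This gives:

1. *instance optimality*: no point of $\mathcal K_n$ is closer to $x_\star$ than $x_n$;
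2. *finite termination*: if $x_\star\in\mathcal K_n$, then $n$ oracle calls solve the problem.

They present this as a step toward more general objectives, report that (1) appears to behave poorly on such objectives, and leave the matter open. One could hope to repair (1) with restarts, safeguards or a longer memory, while leaving its behavior on quadratics unchanged. We show that no deterministic repair of this kind exists once the condition number and the dimension are large enough.

In this paper, a *method* is deterministic. It receives $f_\star$ and makes queries $y_0=0,y_1,y_2,\dots$, each answered by $(f(y_i),\nabla f(y_i))$. Its queries and its output are arbitrary functions of $f_\star$ and of the previous answers. They may depend on $\mu$ and $L$, and need not lie in the span of the gradients. We denote by $\mathcal Q_L$ the set of all $L$-smooth strongly convex quadratics, with no common lower bound on their curvature.

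**Theorem 1.1.** *Let $n\ge3$, $\dim\mathcal H\ge2n$ and $L/\mu>27$. Suppose that a method makes $n$ oracle calls and returns $x_\star$ on every $f\in\mathcal Q_L$ with $x_\star\in\mathcal K_n$. Then its output $\hat x$ satisfies*

$$\sup_{f\in\mathcal F_{\mu,L},\ x_\star\ne x_0}\frac{\|\hat x-x_\star\|}{\|x_0-x_\star\|}=+\infty.$$

The hypothesis holds whenever $\|\hat x-x_\star\|\le C\|x_n-x_\star\|$ on $\mathcal Q_L$, even if the finite factor $C$ depends on the quadratic. The number of calls in Theorem 1.1 is sharp.

**Theorem 1.2.** *For every $n\ge1$, there is a method that uses neither $\mu$ nor $L$, makes at most $n+1$ oracle calls, and has the following properties. On every smooth strongly convex quadratic, it returns $x_n$. For all $0<\mu\le L$ and all $f\in\mathcal F_{\mu,L}$, with $\kappa=L/\mu$,*

$$\|\hat x-x_\star\|^2\le9\kappa\,2^{-\lfloor(n-1)/(12\sqrt\kappa)\rfloor}\,\|x_0-x_\star\|^2.$$

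This method runs an accelerated scheme for $n$ calls and then applies Algorithm 1.

> **Algorithm 1: Certified extrapolation**
>
> **Input:** queries $y_0,\dots,y_{n-1}$, their values, and their gradients $G_i$. Let $y$ be a query of smallest value.
>
> 1. Compute the following points. If one of them does not exist, return $y$.
>    - $p$, the minimum-norm solution of $\langle G_i,y_i-p\rangle=2\Delta(y_i)$ for all $i<n$.
>    - $c=\sum\lambda_iy_i$, where $\sum\lambda_i=1$ and $\sum\lambda_iG_i$ is orthogonal to every $y_j$.
>    - $\tilde c=\sum\tilde\lambda_iy_i$, where $\tilde\lambda$ minimizes $\|\sum\tilde\lambda_iG_i\|$ subject to $\sum\tilde\lambda_i=1$.
> 2. If $\|p-c\|\le\|c-y\|$, query $c$. Accept if $f(c)\le f(y)$.
> 3. Otherwise, query $\tilde c$, and return it if $\nabla f(\tilde c)=0$. Accept if $\|p-c\|^2\|\nabla f(\tilde c)\|^2\le4\Delta(y)\Delta(\tilde c)$.
>
> **Result:** $p$ in case of acceptance, and $y$ otherwise.

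Algorithm 1 separates the output from the queries, whereas (1) evaluates $f$ at its own iterates. For methods of the latter kind, Theorem 2.1 shows that in infinite dimension, no fixed number of additional calls restores convergence on all smooth strongly convex functions.

**Notations.** We write $\kappa=L/\mu$ and $[s]_+=\max(s,0)$. For a quadratic, $x_n$ always denotes the projection of $x_\star$ onto $\mathcal K_n$, with $\mathcal K_0=\{0\}$.

### 1.1 Preliminary material

**Span of gradients and Krylov subspaces.** For a strongly convex quadratic $f$, let $c_j$ and $\tilde c_j$ minimize $f$ and $\|\nabla f\|$, respectively, over $\mathcal K_j$. These are the conjugate gradient (CG) and MinRes iterates. Set $g_j=\nabla f(c_j)$ and $\delta_j=\Delta(c_j)$. The following identities are classical (see [9, Section 6] and [8]).

**Lemma 1.3.** *If $x_\star\notin\mathcal K_{n-1}$, then $g_0,\dots,g_{n-1}$ is an orthogonal basis of $\mathcal K_n$. With $W_n=\sum_{j<n}\|g_j\|^{-2}$,*

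$$x_n=-\sum_{j<n}\frac{2\delta_j}{\|g_j\|^2}\,g_j,\qquad\|x_n-c_{n-1}\|^2=4\delta_{n-1}^2W_n,\qquad\|\nabla f(\tilde c_{n-1})\|^2=\frac1{W_n}.$$

*Proof.* For $j<n$, the vector $g_j$ is nonzero, lies in $\mathcal K_{j+1}$, and is orthogonal to $\mathcal K_j$. This gives the basis. The first two identities follow from

$$\langle g_j,x_\star\rangle=\langle g_j,x_\star-c_j\rangle=-2\delta_j,\qquad\langle g_j,x_\star-c_{n-1}\rangle=\langle x_\star-c_j,g_{n-1}\rangle=-2\delta_{n-1}.$$

The set $\nabla f(\mathcal K_{n-1})$ is the affine hull of $g_0,\dots,g_{n-1}$, whose squared distance to $0$ is $1/W_n$. ∎

We call the queries $y_0,\dots,y_{n-1}$ *regular* if

$$\operatorname{span}\{y_1,\dots,y_i\}=\operatorname{span}\{\nabla f(y_0),\dots,\nabla f(y_{i-1})\}\quad\text{for }1\le i<n.$$

On a quadratic, an induction shows that the affine hull of regular queries is $\mathcal K_{n-1}$ and that their gradients span $\mathcal K_n$. The answers then determine $f$ and $\nabla f$ on $\mathcal K_{n-1}$. Together with $f_\star$, they determine $c_j,\tilde c_j,g_j,\delta_j$ for $j<n$, and hence $x_0,\dots,x_n$.

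**Worst-case rates.** If $\mu I\preccurlyeq H\preccurlyeq LI$, the Chebyshev bound [8] gives $c_n\to x_\star$ and

$$\|\nabla f(\tilde c_n)\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n\|g_0\|\le2e^{-2n/\sqrt\kappa}\|g_0\|.\tag{2}$$

On $\mathcal F_{\mu,L}$, we use the standard inequalities

$$\tfrac\mu2\|x-x_\star\|^2\le\Delta(x)\le\tfrac L2\|x-x_\star\|^2,\qquad2\mu\Delta(x)\le\|\nabla f(x)\|^2\le2L\Delta(x).$$

**Contributions.** Our main results are two lower bounds, Theorems 1.1 and 2.1(a). They make no assumption on the form of the update: good behavior on quadratics alone forces failure elsewhere. Theorems 1.2 and 2.1(b) are the matching constructions.

### 1.2 Related works

The closest positive result is that of Karimi and Vavasis [10]. Their method reduces to CG on quadratics and is accelerated on smooth convex functions. It is thus instance-optimal in function value, at the cost of two oracle calls per CG step. Algorithm 1 shares their idea of a safeguard that never triggers on quadratics, but targets the distance and needs one additional call in total. The point $\tilde c$ is an extrapolation in the style of Anderson [2].

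Acceleration using $f_\star$, without instance optimality, is known. Barré, Taylor and d'Aspremont [3] combine Polyak steps with momentum. Deng, Lan and Lin [5], building on Lan [11], obtain optimal rates from $f_\star$ alone. The accelerated scheme in Section 3 is a small modification of theirs.

Negative results for momentum methods include those for classical nonlinear CG [14], for Heavy-ball with constant parameters [12, 7], and for Heavy-ball with predetermined schedules [13]. They concern specific update rules and do not cover (1) or its possible repairs. We know of no earlier result showing that instance optimality on quadratics excludes guarantees on $\mathcal F_{\mu,L}$. Our proofs use the resisting oracle of Nemirovski and Yudin [14] and a weighted form of Nesterov's tridiagonal quadratic [15].

Near instance optimality of Krylov methods is studied by Amsel et al. [1]. Chen and Persson [4] show that CG is optimal in distance up to the sharp factor $\frac12(\kappa^{1/2}+\kappa^{-1/2})$. The next section concerns factors that do not depend on the quadratic.

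## 2 Main theorem

Let $C\ge1$ and let $\tau\ge0$ be an integer. A method producing an infinite sequence of queries is *$(C,\tau)$-optimal* if

$$\|y_n-x_\star\|\le C\,\|x_{n-\tau}-x_\star\|\qquad\text{for all }f\in\mathcal Q_L\text{ and }n\ge\tau.\tag{3}$$

Iteration (1), kept at $x_\star$ once it gets there, is $(1,0)$-optimal.

**Theorem 2.1 (Main).** *Let $\mathcal H$ be infinite-dimensional.*

*(a) Suppose that $\sqrt\kappa\ge168(1+C^2\tau)$, and set $\beta=1/(14(1+C^2\tau))$. For every $(C,\tau)$-optimal method, there is $f\in\mathcal F_{\mu,L}$ such that*

$$f(y_n)-f_\star\ge3\beta e^{\beta n}\,(f(x_0)-f_\star)\qquad\text{for all }n\ge\tau.$$

*(b) If $\sqrt\kappa<4(C^2-1)\tau$, there is a $(C,\tau)$-optimal method such that $y_n\to x_\star$ for every $f\in\mathcal F_{\mu,L}$.*

For $C\ge\sqrt2$ and $\tau\ge1$, the two thresholds on $\sqrt\kappa$ differ by a factor of at most $168$. The critical condition number is then of order $C^4\tau^2$. Part (a) needs infinite dimension: in $\mathbb R^d$, one can run (1) for at most $d$ steps and then switch to gradient descent.

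Both of our lower bounds answer the queries with a quadratic whose minimum exceeds the announced value $f_\star$. We then lower this minimum by modifying the function in a region that the method never visits.

*Proof.*

**Lowering the minimum of a quadratic.**

**Lemma 2.2.** *Let $q$ be a quadratic with minimum $q_\star>0$ and Hessian $\lambda_-I\preccurlyeq H\preccurlyeq\lambda_+I$, where $\lambda_->0$. For every $a>1$, there is $f\in\mathcal F_{\lambda_-/a,\,a\lambda_+}$ with the same minimizer and with minimum $0$, whose value and gradient equal those of $q$ wherever $q\ge\frac{2a}{a-1}q_\star$.*

To prove the lemma, let $\bar x$ be the minimizer of $q$ and let $r(x)=\|H^{1/2}(x-\bar x)\|$, so that $q=q_\star+r^2/2$. Set $s=\sqrt{2q_\star/(a^2-1)}$. Define $\varphi$ on $\mathbb R_+$ by $\varphi(0)=\varphi'(0)=0$, with $\varphi'$ continuous and piecewise linear, of slope $a$ on $[0,s]$, slope $1/a$ on $[s,(a+1)s]$, and slope $1$ afterwards.

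The graph of $\varphi'(r)-r$ is a triangle with base $(a+1)s$ and height $(a-1)s$, so its area is $q_\star$. Hence $\varphi(r)=q_\star+r^2/2$ and $\varphi'(r)=r$ for $r\ge(a+1)s$. This range is exactly $q\ge\frac{2a}{a-1}q_\star$.

Take $f(x)=\varphi(r(x))$. The functions $\varphi(r)-r^2/(2a)$ and $ar^2/2-\varphi(r)$ are convex and nondecreasing, so their compositions with $r(x)$ are convex. Thus $f\in\mathcal F_{\lambda_-/a,\,a\lambda_+}$, which proves the lemma.

**A resisting oracle.** Given orthonormal vectors $u_0,u_1,\dots$ and positive weights $\rho_1,\rho_2,\dots$, write $x^{(t)}=\langle u_t,x\rangle$, $\sigma_0=1$ and $\sigma_t=\rho_1\cdots\rho_t$. For $n\ge1$, define

$$B_nx=x-\sum_{1\le t<n}\rho_tx^{(t-1)}u_t,\qquad q_n(x)=\tfrac12\|B_nx-u_0\|^2,\qquad\xi_n=\sum_{t<n}\sigma_tu_t,$$

and set $\xi_0=0$. The operator $B_n$ is invertible and $B_n\xi_n=u_0$. So $q_n$ is strongly convex, with minimum $0$ at $\xi_n$.

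We have $\nabla q_n(0)=-u_0$. On $\operatorname{span}\{u_0,\dots,u_{n-1}\}$, the Hessian is tridiagonal with nonzero off-diagonal entries. Therefore, for $q_n$ and $j\le n$, we have $\mathcal K_j=\operatorname{span}\{u_0,\dots,u_{j-1}\}$ and $x_j=\xi_j$. Moreover,

$$q_{t+1}(x)-q_t(x)=\tfrac12\rho_t^2\big(x^{(t-1)}\big)^2-\rho_tx^{(t-1)}x^{(t)}\qquad(t\ge1).\tag{4}$$

The oracle announces $f_\star=0$. On receiving $y_t$, it picks a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to $y_0,\dots,y_t$. If $t\ge1$, it also picks $\rho_t$. It answers with the value $F_t=q_{t+1}(y_t)$ and the gradient $\nabla q_{t+1}(y_t)$. In particular, $F_0=1/2$.

Since $y_t\perp u_j$ for all $j\ge t$, identity (4) shows that *the first $n$ answers are those of $q_n$, for every $n$*.

Finally, the residual $w=B_{t+1}x-u_0$ satisfies $\sum_{j\le t}w^{(j)}/\sigma_j=x^{(t)}/\sigma_t-1$. Computing the distance from $0$ to the corresponding hyperplane gives

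$$F_t\ \ge\ \min_{x^{(t)}=0}q_{t+1}(x)\ =\ \phi_t:=\frac1{2\sum_{j\le t}\sigma_j^{-2}}.\tag{5}$$

**From near-optimal queries to divergence.** We prove (a). Let $N=C^2\tau$ and choose all weights equal to $\rho=(1-\beta)^{-1/2}\in(1,2)$. Multiplying all functions by a constant, we may assume that $L=3(\rho+1)^2$. Since $\|B_n\|\le1+\rho$, every $q_n$ belongs to $\mathcal Q_L$.

Fix $n\ge\tau$ and let $e=y_n-\xi_n$. When choosing $y_n$, the method has only seen answers from $q_n$. Applying (3) to $q_n$ gives

$$\|e\|^2\le C^2\sum_{n-\tau\le t<n}\rho^{2t}\le N\rho^{2n-2}.$$

This also holds if $n=\tau=0$, since then $e=0$.

Write $B_{n+1}=I-\rho S$, where $\|S\|\le1$ and $Su_n=0$. We have $y_n-\xi_{n+1}=e-\rho^nu_n$ and $e\perp u_n$, so

$$\sqrt{2F_n}=\|e-\rho^nu_n-\rho Se\|\ge\sqrt{\|e\|^2+\rho^{2n}}-\rho\|e\|.$$

The right-hand side decreases with $\|e\|$. Hence

$$\sqrt{2F_n}\ge\rho^n\Big(\sqrt{1+N\rho^{-2}}-\sqrt N\Big)\ge\rho^n\,\frac{1-N\beta}{2\sqrt{N+1}}.$$

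Using $N\beta\le1/14$ and $1/(N+1)=14\beta$, we obtain

$$2F_n\ge\tfrac{169}{56}\,\beta\rho^{2n}\ge3\beta e^{\beta n}.\tag{6}$$

For $n<\tau$, inequality (5) gives $2F_n\ge1/(n+1)\ge1/\tau\ge3\beta$. So $F_n\ge3\beta/2$ for every $n$.

Now let $B_\infty x=x-\rho\sum_{t\ge1}x^{(t-1)}u_t$ and $q_\infty(x)=\frac12\|B_\infty x-u_0\|^2$. Since $y_t\perp u_j$ for $j\ge t$, this quadratic reproduces all the answers.

On the closed span of the $u_t$, the operator $B_\infty$ is the identity minus $\rho$ times an isometry. On the orthogonal complement, it is the identity. The Hessian of $q_\infty$ therefore lies between $(\rho-1)^2I$ and $(\rho+1)^2I$.

At $\bar x=\sum_t\rho^{-t-2}u_t$, the residual $B_\infty\bar x-u_0$ equals $-\beta\sum_t\rho^{-t}u_t$. This vector lies in the kernel of $B_\infty^*$ and has squared norm $\beta$. Thus $\min q_\infty=\beta/2$.

Apply Lemma 2.2 to $q_\infty$ with $a=3$. The resulting function $f$ has minimum $0$, and it reproduces all the answers because $F_n\ge3\min q_\infty$. It is $L$-smooth, and the square root of its condition number is at most

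$$3\,\frac{\rho+1}{\rho-1}=\frac{3(1+1/\rho)^2}\beta\le168(1+N)\le\sqrt\kappa.$$

Hence $f\in\mathcal F_{\mu,L}$. Since $f(x_0)=1/2$, inequality (6) proves (a).

**From a small condition number to a method.** We turn to (b), whose hypothesis forces $C>1$ and $\tau\ge1$. Call *model* any quadratic in $\mathcal Q_L$ that has minimum $f_\star$ and reproduces the answers received so far. If at some point there is no model, the method switches permanently to gradient descent with step $1/L$.

Suppose that a model exists after $n$ regular queries. All models share the same $c_j,g_j,\delta_j$ for $j<n$, the same $x_0,\dots,x_n$, and the same action of $H$ on $\mathcal K_{n-1}$. If $g_{n-1}=0$, they are all minimized at $c_{n-1}$, and the method queries this point for as long as a model remains. We call these two situations the *exits*.

Outside the exits, define

$$\mathcal B_n=\big\{y\in\mathcal K_n:\|y-x_n\|<C\|x_n-x_{[n-\tau]_+}\|\big\}.$$

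By Lemma 1.3, this ball has positive radius and $x_n\notin\mathcal K_{n-1}$. For $n\ge\tau$, every $y\in\mathcal B_n$ satisfies (3) for every model, because

$$\|y-x_\star\|^2=\|y-x_n\|^2+\|x_n-x_\star\|^2\le C^2\|x_{n-\tau}-x_\star\|^2.$$

The method uses the first applicable rule below.

- **(R1)** If $\langle v,Hv\rangle<\mu$ for some unit vector $v\in\mathcal K_{n-1}$, query $y_n=x_n$. Then, unless an exit is reached, query $y_{n+1}=x_n+\eta d$, where $d=v+\eta g_n$. Here $\eta>0$ is small enough that $y_{n+1}\in\mathcal B_{n+1}$ and $\langle d,Hd\rangle<\mu\|d\|^2$ for every model. Such an $\eta$ exists because $x_n\in\mathcal B_{n+1}$ and $\|H\|\le L$.
- **(R2)** If $c_{n-1}\in\mathcal B_n$, query a point of $\mathcal B_n\setminus\mathcal K_{n-1}$ within distance $1/n$ of $c_{n-1}$.
- **(R3)** Otherwise, query $x_n$.

These rules preserve regularity. A function of $\mathcal Q_L$ is always one of its own models, so the method is $(C,\tau)$-optimal.

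**From the rules to convergence.** Let $f\in\mathcal F_{\mu,L}$. Either exit leads to convergence. Rule (R1) leads to an exit: its two queries satisfy $\langle\nabla f(y_{n+1})-\nabla f(y_n),d\rangle\ge\mu\eta\|d\|^2$, which no model reproduces. We may therefore assume that (R2) or (R3) is used at every step.

The answers then define a symmetric operator $H$ on $\bigcup_n\mathcal K_n$, with $\mu I\preccurlyeq H\preccurlyeq LI$. Extend it by continuity to the closure of this space, and by $\mu I$ to the orthogonal complement. The quadratic

$$\bar q(x)=f(0)+\langle\nabla f(0),x\rangle+\tfrac12\langle x,Hx\rangle$$

reproduces all the answers and has the same $c_j$ and $g_j$ as the models. We do not yet know that its minimum is $f_\star$. By (2) and Lemma 1.3, the points $c_n$ converge to its minimizer $\bar x$, and

$$W_{n+1}\ge\frac{e^{4n/\sqrt\kappa}}{4\|g_0\|^2}.\tag{7}$$

Suppose that (R3) is used at a step $n>\tau$. Apply Lemma 1.3 to any current model. Since $c_{n-1}\notin\mathcal B_n$ and the $\delta_j$ are positive and nonincreasing,

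$$4\delta_{n-1}^2W_n\ge C^2\sum_{n-\tau\le j<n}\frac{4\delta_j^2}{\|g_j\|^2}\ge4C^2\delta_{n-1}^2\,(W_n-W_{n-\tau}).$$

Therefore $W_n\le\frac{C^2}{C^2-1}W_{n-\tau}\le e^{1/(C^2-1)}W_{n-\tau}$. If this held for all large $n$, we would have $W_n=O(e^{n/((C^2-1)\tau)})$. This contradicts (7), since $\sqrt\kappa<4(C^2-1)\tau$.

So (R2) is used infinitely often, and a subsequence of the queries converges to $\bar x$. By continuity, $\nabla f(\bar x)=0$ and $f(\bar x)=\bar q(\bar x)$. Thus $\bar x=x_\star$, and $\bar q$ is a model at all times. Applying (3) to $\bar q$ gives $\|y_n-x_\star\|\le C\|c_{n-\tau}-x_\star\|\to0$. ∎

**Remark 2.3 (A single counterexample).** If the queries stay in the span of the past gradients, the vectors $u_t$ can be fixed in advance. One explicit function then serves in (a) for all such $(C,\tau)$-optimal methods, including (1). The proof also shows that these methods diverge on the quadratic $q_\infty$ itself when they are given the underestimate $0$ of its minimum $\beta/2$.

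## 3 The value of one oracle call

### 3.1 Proof of Theorem 1.1

After scaling, we may assume that $\mu<1/3$ and $L>9$. We use the resisting oracle of Section 2, for which dimension $2n$ suffices. The queries are now unconstrained, so the weights must adapt to them. Fix $\eta>0$, small in terms of $\mu$ and $L$ only.

**Choosing the weights.** Call $y_t$ a *hit* if $y_t=\xi_t$, and a *miss* otherwise. The query $y_0$ is a hit. By (4), a hit gives $F_t=\sigma_t^2/2$. A miss gives $F_t\ge q_t(y_t)>0$, and $q_t(y_t)$ does not depend on $\rho_t$.

Say that $\rho_t$ is *small* if $0<\rho_t\le\eta$, if $9\sigma_t^2\le\min_{i<t}F_i$, and if in addition $9\sigma_t^2\le q_t(y_t)$ when $y_t$ is a miss. A small weight can always be chosen. The oracle proceeds as follows.

- For $1\le t\le n-3$, it takes $\rho_t$ small.
- It takes $\rho_{n-2}=1$ if $y_{n-2}$ is a hit, and $\rho_{n-2}$ small otherwise.
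- It takes $\rho_{n-1}$ as in the table below.

The fourth column follows from these choices and the fifth from (5). The last two columns are used in the next step.

| $y_{n-2}$ | $y_{n-1}$ | $\rho_{n-1}$ | $\min_{i<n}F_i\ge$ | $\phi_{n-1}\le$ | Reference spectrum | $a$ |
|---|---|---|---|---|---|---|
| hit | hit | $1$ | $\sigma_{n-3}^2/2$ | $\sigma_{n-3}^2/6$ | $\{1,3\}$ | $3$ |
| miss | hit | $\sqrt2$ | $\sigma_{n-2}^2$ | $\sigma_{n-2}^2/3$ | $\{1,3\}$ | $3$ |
| hit | miss | small | $9\sigma_{n-1}^2$ | $\sigma_{n-1}^2/2$ | $\{1,(3\pm\sqrt5)/2\}$ | $9/8$ |
| miss | miss | small | $9\sigma_{n-1}^2$ | $\sigma_{n-1}^2/2$ | $\{1\}$ | $9/8$ |

In each row,

$$\min_{i<n}F_i\ge\frac{2a}{a-1}\,\phi_{n-1}.\tag{8}$$

**From the weights to two indistinguishable functions.** We now change the last answer, which has no effect on the queries. For $0<\varepsilon\le\eta$, set

$$q(x)=q_{n-1}(x)+\tfrac12\big(\varepsilon x^{(n-1)}-\rho_{n-1}x^{(n-2)}\big)^2,\qquad\hat q(x)=q(x)-\tfrac12\big(x^{(n-1)}\big)^2.$$

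The queries $y_0,\dots,y_{n-2}$ are orthogonal to $u_{n-2}$ and $u_{n-1}$, so both functions reproduce the answers to them. Since $y_{n-1}\perp u_{n-1}$, the two functions also have the same gradient and the same value $F_{n-1}$ at $y_{n-1}$. This common pair is the last answer.

The Hessian of $q$ is $A^*A$, where

$$Ax=\big(B_{n-1}x,\ \varepsilon x^{(n-1)}-\rho_{n-1}x^{(n-2)}\big)\in\mathcal H\oplus\mathbb R.$$

Let $A_0$ be obtained by setting $\varepsilon$ and all small weights to zero. A weighted shift with weights at most $\eta$ has norm at most $\eta$, so $\|A-A_0\|\le2\eta$. The operator $A_0^*A_0$ is the identity except on $\operatorname{span}\{u_{n-3},u_{n-2}\}$. There it equals

$$\begin{pmatrix}1+\rho_{n-2}^2&-\rho_{n-2}\\-\rho_{n-2}&1+\rho_{n-1}^2\end{pmatrix},$$

with small weights replaced by zero. Its spectrum is the reference spectrum in the table, which lies in $[a/3,9/a]$ in each row. For $\eta$ small enough, it follows that $a\mu I\preccurlyeq A^*A\preccurlyeq(L/a)I$.

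On the hyperplane $x^{(n-1)}=0$ we have $q=q_n$, so $\min q\le\phi_{n-1}$ by (5). Also $\min q>0$, because $q_{n-1}$ vanishes only at $\xi_{n-1}$, where $q=\sigma_{n-1}^2/2$. By (8) and Lemma 2.2, there is $f_\varepsilon\in\mathcal F_{\mu,L}$ with minimum $0$ that reproduces all $n$ answers.

**From finite termination to an unbounded error.** The function $\hat q$ is obtained from $q_n$ by multiplying the coordinate $x^{(n-1)}$ by $\varepsilon$. It is therefore strongly convex, with minimum $0$ at

$$\hat x_\varepsilon=\xi_{n-1}+\frac{\sigma_{n-1}}\varepsilon\,u_{n-1}.$$

Its Hessian is at most that of $q$, so $\hat q\in\mathcal Q_L$. Its gradient at $0$ lies in the $n$-dimensional invariant subspace $\operatorname{span}\{u_0,\dots,u_{n-1}\}$, so its minimizer belongs to $\mathcal K_n$. By hypothesis, the method returns $\hat x_\varepsilon$ on $\hat q$, and hence also on $f_\varepsilon$.

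Since $f_\varepsilon(0)=1/2$, the minimizer of $f_\varepsilon$ satisfies $0<\|x_\star\|\le\mu^{-1/2}$. Neither $\xi_{n-1}$ nor $\sigma_{n-1}$ depends on $\varepsilon$. Letting $\varepsilon\to0$ proves the theorem. ∎

### 3.2 Proof of Theorem 1.2

**Algorithm 1 is exact on quadratics.** Assume that $f$ is quadratic and that the queries are regular. Then $c=c_{n-1}$ and $\tilde c=\tilde c_{n-1}$. The point $x_\star$ solves the system defining $p$, and the $G_i$ span $\mathcal K_n$. Hence $p=x_n$.

The test of step 2 passes because $y\in\mathcal K_{n-1}$. In step 3, if $\nabla f(\tilde c)=0$, then $\tilde c=x_\star=x_n$. Otherwise, Lemma 1.3 gives

$$\|p-c\|^2\|\nabla f(\tilde c)\|^2=4\delta_{n-1}^2\le4\Delta(y)\Delta(\tilde c).$$

The output is $x_n$ in all cases.

**Algorithm 1 is safe on $\mathcal F_{\mu,L}$.** Let $R=\sqrt{2\Delta(y)/\mu}$. Every point of value at most $f(y)$ lies within distance $R$ of $x_\star$.

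If step 2 accepts, then $\|p-x_\star\|\le\|c-y\|+\|c-x_\star\|\le3R$. If step 3 accepts, the inequality $2\mu\Delta(\tilde c)\le\|\nabla f(\tilde c)\|^2$ gives $\|c-y\|<\|p-c\|\le R$, and again $\|p-x_\star\|\le3R$. The other possible outputs are $y$ and $x_\star$. Thus

$$\|\hat x-x_\star\|^2\le\frac{18}\mu\min_{i<n}\Delta(y_i).\tag{9}$$

**An accelerated scheme with regular queries.** We adapt the restarted method of [5]. We add a small multiple of the Polyak step so that no gradient receives a zero coefficient.

A phase starts at an already queried point $v_1=w_0=z_0$, initially $x_0$. For $k\ge1$, let $\alpha_k=2/(k+1)$ and $\ell_k(x)=\Delta(v_k)+\langle\nabla f(v_k),x-v_k\rangle$, and set

$$\begin{aligned}z_k&=z_{k-1}-\frac{[\ell_k(z_{k-1})]_++8^{-k}\Delta(v_k)}{\|\nabla f(v_k)\|^2}\,\nabla f(v_k),\\w_k&=(1-\alpha_k)w_{k-1}+\alpha_kz_k,\\v_{k+1}&=(1-\alpha_{k+1})w_k+\alpha_{k+1}z_k.\end{aligned}$$

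Only the points $v_k$ are queried. As soon as $\Delta(v_{k+1})\le\Delta(v_1)/2$, a new phase starts at $v_{k+1}$.

If a query equals $x_\star$, we stop and return it. On a quadratic, this point lies in $\mathcal K_n$ and so equals $x_n$. Otherwise, each new query is a linear combination of past gradients with a nonzero coefficient on the latest one. The queries are therefore regular.

**From the length of a phase to the rate.** Let $D=\|v_1-x_\star\|$. Let $z_k'$ be the projection of $z_{k-1}$ onto the half-space $\{\ell_k\le0\}$, which contains $x_\star$. The projection inequality and convexity give

$$\|z_k'-z_{k-1}\|^2\le\|z_{k-1}-x_\star\|^2-\|z_k'-x_\star\|^2,\qquad\|z_k-z_k'\|\le8^{-k}\|v_k-x_\star\|.$$

Since $\sum_k8^{-k}=1/7$, an induction shows that all points of the phase lie within $7D/6$ of $x_\star$, and that $\sum_k\|z_k-z_k'\|\le D/6$. Summing the first inequality gives

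$$\sum_k\|z_k'-z_{k-1}\|^2\le D^2+\frac{7D}3\cdot\frac D6=\frac{25}{18}D^2.$$

By Minkowski's inequality, $\sum_k\|z_k-z_{k-1}\|^2\le(5/\sqrt{18}+1/6)^2D^2\le2D^2$.

We have $w_k-v_k=\alpha_k(z_k-z_{k-1})$, $\ell_k\le\Delta$ and $\ell_k(z_k)\le0$. Smoothness therefore gives

$$\Delta(w_k)\le(1-\alpha_k)\Delta(w_{k-1})+\tfrac L2\alpha_k^2\|z_k-z_{k-1}\|^2.$$

Multiplying by $k(k+1)$ and summing yields $\Delta(w_k)\le4LD^2/k^2$. Moreover, $\|v_{k+1}-w_k\|\le14D/(3k)$. Using smoothness again,

$$\Delta(v_{k+1})\le2\Delta(w_k)+L\|v_{k+1}-w_k\|^2\le\frac{30LD^2}{k^2}\le\frac{60\kappa}{k^2}\,\Delta(v_1).$$

A phase thus uses at most $\lceil11\sqrt\kappa\rceil\le12\sqrt\kappa$ new calls. After $n$ calls,

$$\min_{i<n}\Delta(y_i)\le2^{-\lfloor(n-1)/(12\sqrt\kappa)\rfloor}\cdot\tfrac L2\|x_0-x_\star\|^2.$$

Combining this with (9) concludes the proof. ∎

## 4 A numerical example

For iteration (1), the construction of Theorem 1.1 fits in $\mathbb R^3$ and can be checked by hand. Take

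$$q(s_1,s_2,s_3)=\tfrac12\big[(s_1-1)^2+(s_2-s_1)^2+(\varepsilon s_3-s_2)^2+s_3^2\big],$$

whose minimum is $1/(6+2\varepsilon^2)$. Lemma 2.2 with $a=3$ gives a function $f_\varepsilon$ with minimum $0$ that agrees with $q$ wherever $q\ge1/2$. As $\varepsilon\to0$, its condition number is at most $27+o(1)$ and its minimizer tends to $(2/3,1/3,0)$. On $f_\varepsilon$, iteration (1) runs as follows.

| $t$ | $x_t$ | $f_\varepsilon(x_t)$ | $\nabla f_\varepsilon(x_t)$ | $h_t$ | $m_t$ |
|---|---|---|---|---|---|
| $0$ | $(0,0,0)$ | $1/2$ | $(-1,0,0)$ | $1$ | $0$ |
| $1$ | $(1,0,0)$ | $1/2$ | $(1,-1,0)$ | $1/2$ | $1$ |
| $2$ | $(1,1,0)$ | $1/2$ | $(0,1,-\varepsilon)$ | $1/(1+\varepsilon^2)$ | $1/\varepsilon^2$ |

The next iterate is $x_3=(1,1,1/\varepsilon)$. Clipping the momentum would avoid this jump but would lose instance optimality. Indeed, the quadratic $q-s_3^2/2$ gives the same three answers, has minimum $0$, and is minimized at $x_3$.

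## 5 Concluding remarks and discussion

The difficulty reported in [6] beyond quadratics does not come from the particular formulas in (1). A method that is instance-optimal in distance must trust every quadratic consistent with its observations and with $f_\star$. A well-conditioned function can produce the same observations as a quadratic whose minimizer is far away. Separating the output from the queries and spending one call on verification removes this obstruction.

Our lower bounds concern deterministic methods. They also rely on optimality over quadratics with arbitrarily small curvature, a property that (1) has. They do not apply to methods that are only required to be optimal on quadratics with spectrum in $[\mu,L]$. Both positive results assume exact arithmetic and store all past answers, and the method of Theorem 2.1(b) only serves to locate the threshold.

We have not optimized the constants $27$ and $168$, and the two thresholds of Theorem 2.1 do not match as $C\to1$. We leave open the case of randomized methods, and whether Theorem 1.2 can be achieved with bounded memory.

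## References

1. N. Amsel, T. Chen, A. Greenbaum, C. Musco and C. Musco. Nearly optimal approximation of matrix functions by the Lanczos method. *NeurIPS*, 2024.
2. D. G. Anderson. Iterative procedures for nonlinear integral equations. *Journal of the ACM*, 12, 1965.
3. M. Barré, A. Taylor and A. d'Aspremont. Complexity guarantees for Polyak steps with momentum. *COLT*, 2020.
4. T. Chen and D. Persson. Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160, 2026.
5. Q. Deng, G. Lan and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319, 2024.
6. B. Goujaud, A. Taylor and A. Dieuleveut. Quadratic minimization: from conjugate gradient to an adaptive Heavy-ball method with Polyak step-sizes. arXiv:2210.06367, 2022.
7. B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.
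8. A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.
9. M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49, 1952.
10. S. Karimi and S. Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613, 2021.
11. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.
12. L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.
13. J. Ma and J. Zhang. A lower bound for the Heavy-Ball method on smooth convex functions. arXiv:2609.08656, 2026.
14. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
15. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
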